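# Minimax rates for learning from mixing processes via sequential rounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abélès, Clerico and Neu bounded the generalization error on stationary processes for which only the losses are assumed to mix. Their argument needs an online learner with small regret, so it does not reach linear classifiers with the zero-one loss. We show that online learnability is not needed. Under the two-sided form of their assumption, every bounded loss definable in an o-minimal structure is properly learnable, although uniform convergence and empirical risk minimization fail. This covers linear classifiers and neural networks. For halfspaces in $\mathbb R^D$ we determine the realizable minimax risk, up to logarithmic factors, for every positive sequence of mixing coefficients. With mixing time $\tau$ it is $\tau D^2/n$, against $\tau D/n$ under classical mixing. The extra factor $D$ comes from the longest increasing subsequence of a random sequence.

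## 1. Introduction

On independent data, a class of classifiers can be learned exactly when its VC dimension is finite, and the number of examples needed is linear in that dimension. Minimizing the training error suffices, because training and test errors are uniformly close. Blocking extends this picture to $\beta$-mixing processes (Yu, 1994; Mohri and Rostamizadeh, 2008). That condition asks the whole distribution of future observations to forget the past, including features that no hypothesis uses.

Abélès, Clerico and Neu (2025) proposed to ask this only of the losses: given the data up to time $t-d$, the expected loss of each hypothesis at time $t$ should be controlled by its test error up to a slack $\phi_d$. We call this *loss-wise mixing*. By adding delays to the online-to-PAC conversion of Lugosi and Neu (2023), they bounded the generalization error by the regret of an online learner. But even thresholds on the line admit no online learner with sublinear zero-one regret. This leaves a basic question. Can the standard classes of statistical learning be learned under loss-wise mixing, and at what price?

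We answer both parts, for the two-sided form of the assumption.

- **Every tame problem is learnable.** With $p$ real parameters and $\tau=\sum_d\phi_d$, a proper learner has excess risk of order $\sqrt{\tau p\log n/n}+\tau p^2/n$, up to a constant of the class inside the logarithm (Theorem 6). We bound this constant for linear classifiers and ReLU networks. The learner does not need to know the coefficients.
- **The quadratic term is necessary.** On noiseless halfspaces in $\mathbb R^D$, every algorithm can be forced to have error of order $\min\{1,D^2/n\}$, however small the positive coefficients are. A slack $\phi$ that persists at all delays costs $D\phi$ (Theorem 10).

The upper bound replaces the parameters of a good hypothesis, one at a time, by values read off fresh batches of data. The lower bound uses patience sorting to arrange $n$ examples so that they impose only about $\sqrt n$ linear constraints on the target.

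Earlier rates need either stronger assumptions on the process or some form of online learnability. The second group includes Chatterjee et al. (2024) and the sequential complexity bounds of Rakhlin et al. (2015) and Kuznetsov and Mohri (2015). Adams and Nobel (2010) proved uniform convergence for VC classes on every ergodic process, but without a rate. Dedecker and Prieur (2005) studied mixing coefficients relative to particular function classes. Voitovych et al. (2026) handle VC classes without mixing, given a simulator of the process. Section 6 credits the techniques we borrow.

Section 2 fixes the setting. Section 3 explains why the usual tools fail and presents the learner. Section 4 gives concrete bounds, and Section 5 proves the lower bound.

**Notation.** We write $\mu f=\int f\,d\mu$ and $[n]=\{1,\dots,n\}$, and set $\operatorname{sign}(0)=+1$. The letters $c,C$ denote positive absolute constants. Throughout, $n\ge2$.

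## 2. Preliminaries

Let $(Z_t)_{t\in\mathbb Z}$ be a stationary process in a standard Borel space $\mathcal Z$, with marginal $\mu$ and natural filtration $(\mathcal F_t)$. For a loss $\ell:\mathcal W\times\mathcal Z\to[0,1]$, define
$$\mathcal L(w)=\mu\,\ell(w,\cdot),\qquad \widehat{\mathcal L}(w)=\frac1n\sum_{t=1}^n\ell(w,Z_t),\qquad \mathcal L^*=\inf_w\mathcal L(w).$$
A proper learning algorithm maps $S_n=(Z_1,\dots,Z_n)$ to a possibly random $W_n\in\mathcal W$. Its excess risk is $\mathcal L(W_n)-\mathcal L^*$. The process is *realizable* if some hypothesis has zero test error. Our lower bounds use the zero-one loss and allow the algorithm to return any classifier.

**Assumption 1.** There are numbers $1=\phi_0\ge\phi_1\ge\dots\ge0$ such that, for all $t$ and $d\ge1$, almost surely
$$\big|\mathbb E[\ell(w,Z_t)\mid\mathcal F_{t-d}]-\mathcal L(w)\big|\le\phi_d\qquad\text{for all }w\in\mathcal W.$$

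Conditional expectations are computed from regular conditional distributions, so the inequality also applies to hypotheses chosen using $\mathcal F_{t-d}$. Abélès et al. (2025) need only one side of it. They show that, with probability $1-\delta$,
$$\mathbb E\big[\mathcal L(W_n)-\widehat{\mathcal L}(W_n)\mid S_n\big]\le\frac{\mathrm{Regret}_{d,n}}{n}+\phi_d+\sqrt{\frac{2d\log(1/\delta)}n},\tag{1}$$
where $\mathrm{Regret}_{d,n}$ is the regret of an online learner with delay $d$. Our upper bounds use both sides. Our lower bounds hold for either version.

The rates depend on the average coefficient
$$\Phi(x)=\frac1{\lceil x\rceil}\sum_{d=0}^{\lceil x\rceil-1}\phi_d,\qquad x>0.$$
This function is non-increasing and satisfies
$$\Phi(x)\ge1/\lceil x\rceil,\qquad \Phi(x/a)\le\lceil a\rceil\,\Phi(x)\quad\text{for }a\ge1.\tag{2}$$

We call a problem *tame with $p$ parameters* if $\mathcal W\subseteq\mathbb R^p$, $\mathcal Z$ and $\ell$ are definable in an o-minimal expansion of the real field. This includes anything computed by a fixed finite sequence of arithmetic operations, comparisons, exponentials and logarithms (Wilkie, 1996). Examples are decision trees and ReLU, sigmoid or softmax networks of fixed size. We use two standard facts (van den Dries, 1998). Definable sets are Borel. In a definable family of subsets of $\mathbb R$, each member is a union of a uniformly bounded number of points and intervals.

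## 3. Proving risk bounds via sequential rounding

We first show that neither uniform convergence nor VC dimension can give the result. We then prove a bound along a single curve of hypotheses and apply it once per parameter.

### 3.1 The limits of uniform bounds

The regret in (1) is unavoidable in bounds that hold for all algorithms. The following is a stationary version of a familiar martingale example (see Rakhlin et al., 2015).

**Proposition 1.** *For every class of infinite Littlestone dimension and every $n$, there is a process satisfying Assumption 1 with $\phi_1=0$ for which $\mathbb E\sup_w(\mathcal L(w)-\widehat{\mathcal L}(w))\ge1/12$. For halfspaces on the line, there is such a process on which every empirical risk minimizer has excess risk $1/4$ with probability at least $1/6-o(1)$.*

Some structure beyond finite VC dimension is also needed.

**Proposition 2.** *There is a class of VC dimension at most $4$ with the following property. For every positive sequence $(\phi_d)$, every $n$ and every algorithm, some realizable process satisfying Assumption 1 forces expected test error at least $1/24$.*

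The proofs are in Appendices A.2 and A.3.

### 3.2 Rounding along a curve

For the upper bounds we may take the loss to be binary. Indeed, attach independent uniform variables $U_t\in[0,1]$ to the data and use $\mathbf 1\{\ell(w,Z_t)>U_t\}$. This preserves $\mathcal L$, tameness and Assumption 1.

Let $\mathcal K$ be the closure of $\{\ell(w,\cdot):w\in\mathcal W\}$ under pointwise limits of sequences. By bounded convergence, the inequality in Assumption 1 holds for all functions in $\mathcal K$.

**Lemma 3.** *Let $(f_a)_{a\ge0}$ be a definable family in $\mathcal K$, chosen using $\mathcal F_r$. Say that $a$ survives if $f_b(Z_t)=f_0(Z_t)$ for all $b\in[0,a]$ and all $r<t\le r+2m$. Then*
$$\mathbb E\Big[\sup_{a\text{ survives}}(\mu f_a-\mu f_0)\,\Big|\,\mathcal F_r\Big]\le8\Phi(m).$$

**Proof.** Work conditionally on $\mathcal F_r$, so that the family is fixed, and write $\Phi=\Phi(m)$. Fix $a$ with $\eta_a=\mu f_a-\mu f_0>0$. Let $G_t=f_a(Z_t)-f_0(Z_t)$, and let $T$ be the first $t>r$ with $G_t\ne0$. Then
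$$m(\eta_a-2\Phi)\le\mathbb E\sum_{t=r+1}^{r+m}G_t\le\mathbb P(T\le r+m)\,m(\eta_a+2\Phi).$$
The first inequality is Assumption 1. For the second, terms before $T$ vanish, $G_T\le1$, and $\mathbb E[G_{T+d}\mid\mathcal F_T]\le\eta_a+2\phi_d$. Hence $\mathbb P(T>r+m)\le4\Phi/\eta_a$. Repeating the argument conditionally on $\mathcal F_{r+m}$ gives
$$\mathbb P(a\text{ survives})\le(4\Phi/\eta_a)^2.$$

Now fix $\eta>0$ and suppose that $A=\{a:\eta_a>\eta\}$ is nonempty. Choose $a_i\in A$ decreasing to $\inf A$, taking a constant sequence if the infimum is attained. If a point survives, so does every smaller one. The event that some point of $A$ survives is therefore the increasing union of the events that $a_i$ survives. Its probability is at most $\min\{1,(4\Phi/\eta)^2\}$. Integrating over $\eta$ gives $8\Phi$. ∎

### 3.3 Rounding all the parameters

The learner first builds a finite list $\Lambda\subseteq\mathcal W$ from $p$ consecutive batches of length $2m$. It starts with the map $F_p:\mathbb R^p\to\mathcal W$ that fixes $\mathcal W$ and sends all other points to one fixed hypothesis.

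Given a definable map $F_j:\mathbb R^j\to\mathcal W$, let $\beta_i(u,z)$ be the $i$-th discontinuity point of
$$a\mapsto\ell(F_j(u,a),z),\qquad u\in\mathbb R^{j-1},$$
or $0$ if there is no such point. A *rule* is a function $\gamma:\mathbb R^{j-1}\to\mathbb R$ of one of the forms
$$0,\qquad \beta_i(\cdot,Z_t)\pm1,\qquad \tfrac12\big(\beta_i(\cdot,Z_t)+\beta_{i'}(\cdot,Z_{t'})\big),$$
with $t,t'$ in the next batch. Each rule defines a map with one parameter fewer,
$$F_{j-1}(u)=F_j(u,\gamma(u)).$$
The list $\Lambda$ consists of the hypotheses $F_0$ obtained from all sequences of $p$ rules.

By induction, the maps $F_j$ belong to finitely many definable families indexed by data points. So the number of discontinuities has a bound $B\ge1$ that depends only on the problem. Each step has at most $(2mB+1)^2$ rules, and $|\Lambda|\le(2mB+1)^{2p}$.

**Proposition 4.** *Under Assumption 1, $\ \mathbb E\min_{w\in\Lambda}\mathcal L(w)\le\mathcal L^*+16p\,\Phi(m)$.*

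**Proof.** Fix $w^*=(a_1,\dots,a_p)\in\mathcal W$. We choose one rule per batch and follow the hypotheses $w_j=F_j(a_1,\dots,a_j)$, starting from $w_p=w^*$.

Suppose $F_j$ has been chosen using the earlier batches, and put $u=(a_1,\dots,a_{j-1})$. The discontinuities of the losses in the next batch cut the line $a\mapsto F_j(u,a)$ into points and open intervals. All these losses are constant on each piece, and each piece contains $\gamma(u)$ for some rule. Take the first rule for which $\gamma(u)$ lies in the same piece as $a_j$.

Apply Lemma 3 to the two half-lines starting at $a_j$. The point $\gamma(u)$ survives on one of them, so
$$\mathbb E\,\mathcal L(w_{j-1})\le\mathbb E\,\mathcal L(w_j)+16\Phi(m).$$
Sum over $j$, use $w_0\in\Lambda$, and take the infimum over $w^*$. ∎

The learner then selects from the list by a median of means, computed on later data.

**Lemma 5.** *Let $\Lambda$ be an $\mathcal F_r$-measurable list of at most $M$ hypotheses. Split the next $km$ observations into $k$ blocks of length $m$, and let $\widehat w\in\Lambda$ minimize the median of the block averages of the loss. With conditional probability at least $1-M2^{-k}$,*
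$$\sqrt{\mathcal L(\widehat w)}\le\min_{w\in\Lambda}\sqrt{\mathcal L(w)}+14\sqrt{\Phi(m)}.$$

The proof is in Appendix A.4. Together, the two stages give our main upper bound.

**Theorem 6.** *For a tame problem with $p$ parameters, let $k=p\log(Bn)$. There is a proper algorithm, not depending on $(\phi_d)$, such that under Assumption 1*
$$\mathbb E\,\mathcal L(W_n)-\mathcal L^*\le C\Big(p\,\Phi(n/p)+\Phi(n/k)+\sqrt{\mathcal L^*\,\Phi(n/k)}\Big).\tag{3}$$

**Proof.** Build $\Lambda$ from the first half of the data, with $m=\lfloor n/(4p)\rfloor$ and $M=(2mB+1)^{2p}$. Apply Lemma 5 to the second half, with $k'=\lceil\log_2(Mn)\rceil\le Ck$ blocks of length $m'=\lfloor n/(2k')\rfloor$. If $m$ or $m'$ is zero, (3) is trivial by (2).

Otherwise the failure probability is at most $1/n\le\Phi(m')$. Put $x=16p\Phi(m)$. Proposition 4 and Jensen's inequality give
$$\mathbb E\,\mathcal L(W_n)\le\mathcal L^*+x+28\sqrt{(\mathcal L^*+x)\Phi(m')}+197\,\Phi(m').$$
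Use $2\sqrt{x\Phi(m')}\le x+\Phi(m')$ and (2) to conclude. ∎

## 4. New risk bounds for non-i.i.d. data

### 4.1 Linear classifiers and neural networks

The constant $B$ may be very large in general. It is small when the parameters enter linearly.

**Corollary 7.** *Suppose that $\mathcal W=\mathbb R^p$ and that the tame binary loss $\ell(w,z)$ is determined by $z$ and the signs of $s$ affine functions of $w$, whose coefficients are definable in $z$. Then (3) holds with $k=p\log(sn)$.*

**Proof.** Use the roots of the affine functions in place of the discontinuities. If $F_j$ is affine, the slope of each function in $a$ does not depend on $u$. Its root, when the slope is nonzero, is affine in $u$. So every rule and every $F_{j-1}$ is affine, and we may take $B=s$. ∎

This covers polynomial threshold functions, polytopes and decision trees with linear splits. Halfspaces in $\mathbb R^D$ have $p=D+1$ and $s=1$.

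A different rounding procedure handles polynomial parametrizations. Its complexity matches the VC bound of Goldberg and Jerrum (1995), up to $\log n$.

**Theorem 8.** *Suppose that $\mathcal W=\mathbb R^p$ and that the semialgebraic binary loss $\ell(w,z)$ is determined by $z$ and the signs of $s$ polynomials in $w$ of degree at most $\Delta$, whose coefficients are semialgebraic in $z$. Then a proper algorithm satisfies (3) with $k=p\log(s\Delta n)$, and with $\mathcal L^*$ replaced by the Lebesgue essential infimum of $\mathcal L$.*

The proof is in Appendix B.

The two infima agree for classifiers $\operatorname{sign}(f_w(x)+b)$ with $f$ continuous in $w$. Indeed, $\mathcal L(w,b+\eta)\to\mathcal L(w,b)$ as $\eta\downarrow0$, and $\mathcal L$ is continuous at $(w,b+\eta)$ for all but countably many $\eta$.

For a ReLU network with $U$ units, take the pre-activations of all units under all activation patterns. Then $s\le U2^U$ and $\Delta\le U$, so $k=O(p(U+\log n))$.

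### 4.2 Summable mixing

If $\tau=\sum_{d\ge0}\phi_d$ is finite, then $\Phi(x)\le\tau/x$. This includes geometric mixing and algebraic mixing with exponent above one.

**Corollary 9.** *In each of the settings above,*
$$\mathbb E\,\mathcal L(W_n)-\mathcal L^*\le C\left(\sqrt{\frac{\mathcal L^*\tau k}{n}}+\frac{\tau(p^2+k)}n\right).$$

Apart from the term $\tau p^2/n$, this is the usual bound for $n/\tau$ independent examples. We now show that this term cannot be removed.

## 5. Lower bounds via patience sorting

**Theorem 10.** *Consider all halfspaces in $\mathbb R^D$, with $D\ge2$, and let $(\phi_d)$ be positive. For every $n$, every $d\in[n]$ and every algorithm, there is a realizable stationary process satisfying Assumption 1 on which the expected test error is at least*
$$c\,\min\Big\{1,\ \phi_{d-1}\min\{D^2d/n,\ D\}\Big\}.$$

Let $R_n$ be the minimax expected test error for halfspaces over realizable processes satisfying Assumption 1.

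**Corollary 11.** *For $D\ge2$ and every positive sequence $(\phi_d)$,*
$$c\min\Big\{1,\frac{D\,\Phi(n/D)}{\log n}\Big\}\le R_n\le C\,(D+\log n)\,\Phi(n/D).$$
*When $D\ge\log n$, $R_n$ has the following orders, capped at $1$, with constants depending only on $r$.*

| $\phi_d$ for $d\ge1$ | $R_n$ |
|---|---|
| $e^{-d/\tau}$, $\tau\ge1$ | $\tau D^2/n$ |
| $d^{-r}$, $r>1$ | $D^2/n$ |
| $d^{-r}$, $0<r<1$ | $D^{1+r}/n^r$ |
| a constant $\phi>0$ | $D^2/n+D\phi$ |

**Proof.** The upper bounds follow from Corollary 7 and (2). For the general lower bound, put $m=\lceil n/D\rceil$. For $d\le m$ we have $\min\{D^2d/n,D\}\ge Dd/m$, while
$$m\Phi(m)\le(1+\log m)\max_{d\le m}d\,\phi_{d-1}.$$
For the first three rows, use $d=\min\{\lceil\tau\rceil,n\}$, $d=1$ and $d=m$ respectively. For the last, use $d=1$ and $d=n$. ∎

For $\phi_d=e^{-d/\tau}$, the agnostic minimax rate is then $\min\{1,\sqrt{\tau D/n}+\tau D^2/n\}$, up to a factor $\sqrt{\log n}$. To see that the first term is necessary, repeat the previous example with probability $e^{-1/\tau}$ and otherwise draw a fresh one. The usual i.i.d. lower bound then applies with $O(1+n/\tau)$ examples.

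### 5.1 The construction

It suffices to construct a finite sequence, which we call a *run*. The next lemma, proved in Appendix A.1, makes it stationary.

**Lemma 12.** *Let $N=2n$. Suppose a run $(Z^1,\dots,Z^N)$, a function $r$ on $\mathcal W$ and numbers $\psi_1\ge\dots\ge\psi_N$ satisfy, almost surely for all $w$ and $j,e\in[N]$,*
$$\big|\mathbb E[\ell(w,Z^j)\mid Z^1,\dots,Z^{j-e}]-r(w)\big|\le\psi_e.$$
*Independent copies of the run can be spliced, using independent random marks, into a stationary process satisfying Assumption 1 with coefficients $\psi_e+\psi_N$ for $e<N$ and $0$ afterwards. Its marginal is a mixture of the laws of the $Z^j$. On an event of probability at least $1/6$ that depends only on the marks, $S_n$ is a stretch of a single run.*

Set
$$p=D-1,\qquad Q=\lceil4/\phi_{d-1}\rceil,\qquad I=\lceil N/d\rceil,\qquad \varepsilon=\min\Big\{1,\frac{p^2}{16Q(I+p)}\Big\}.$$
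Choose an integer $H$ so large, and $\sigma>0$ so small, that
$$\sqrt\sigma+1/H\le\phi_N/16,\qquad (p+N)\sqrt\sigma\le1/200.$$
Define the scales $a_R=\sigma^{3^R}$ for $R\ge1$, so that $a_{R+1}=a_R^3$.

**Ranks.** For $i\in[I]$ and $b\in[Q]$, draw $v_{i,b}$ uniformly from $((b-1)/Q,b/Q)$. For $j\in[N]$, draw $J_j$ uniformly from $[Q]$. All draws are independent. Put
$$V_j=v_{\lceil j/d\rceil,J_j},\qquad R_j=N(H-\lceil HV_j\rceil)+j.$$
Each $V_j$ is uniform on $(0,1)$, and the ranks $R_j$ are distinct. Call $j$ *active* if $V_j\le\varepsilon$.

**Piles.** Process the active positions in order. Put each on the leftmost pile whose top has smaller rank, and open a new pile on the right if there is none. Define
$$x_j=x_{j^-}+a_{R_j}g_j\in\mathbb R^p,$$
where $j^-$ is the position just below $j$ in its pile, and $x_{j^-}=0$ for a new pile. The $g_j$ are independent and uniform on $[-1,1]^p$. Note that $\|x_j\|_\infty\le1/(2p)$.

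**Examples.** For $\theta\in[-1,1]^p$, the target is $h_\theta(x,\xi)=\operatorname{sign}(\langle\theta,x\rangle-\xi)$. With independent $\zeta_j$ uniform on $[-1,1]$, an active position carries the example
$$X_j=\big(x_j,\ \langle\theta,x_j\rangle-a_{R_j}^2\zeta_j\big),\qquad Y_j=\operatorname{sign}\zeta_j.$$
An inactive position carries $X_j=(0,-1)$ and $Y_j=+1$. All examples agree with $h_\theta$.

An example of scale $a$ is classified correctly by hypotheses much closer to $\theta$ than $a^2$. Because of the fresh perturbation $ag_j$, hypotheses much farther away than $a$ err with probability about $1/2$, whatever the past. This is why the piles are invisible to Assumption 1.

**Lemma 13.** *For every $\theta$, the process obtained from this run by Lemma 12 satisfies Assumption 1 for all halfspaces in $\mathbb R^D$, with the given coefficients.*

The proof is in Appendix A.5.

### 5.2 The examples leave a direction undetermined

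**Lemma 14.** *With probability at least $1/2$, the run has fewer than $p$ piles.*

**Proof.** When a position is put on a pile other than the first, the top of the preceding pile is earlier and has larger rank. So $p$ piles yield positions $j_1<\dots<j_p$ with decreasing ranks, and hence $V_{j_1}<\dots<V_{j_p}\le\varepsilon$.

These values come from distinct pairs $(i_1,b_1),\dots,(i_p,b_p)$ with $i_1\le\dots\le i_p$. There are at most $(I+p)^p/p!$ choices of the $i$'s. Each $v_{i,b}$ has density $Q$ on its interval, so summing over the $b$'s gives probability at most $(Q\varepsilon)^p/p!$. The total is at most
$$\Big(\frac{e^2(I+p)Q\varepsilon}{p^2}\Big)^p\le\frac12.\qquad∎$$

**Proof of Theorem 10.** Draw $\theta$ uniformly from $[-1,1]^p$. Draw the test example from an independent copy of the process with the same $\theta$. With probability at least $\varepsilon/12$, the sample lies in one run, that run has fewer than $p$ piles, and the test example is active. Work on this event, and denote the test variables by $x',a',\zeta'$.

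Choose $v\in\mathbb R^p$ with $\|v\|_\infty=1$, orthogonal to the vector $x_j$ at the final top of every pile. Ranks increase up each pile, so every active $j$ satisfies
$$|\langle v,x_j\rangle|\le p\sum_{R>R_j}a_R\le2p\,a_{R_j}^3\le a_{R_j}^2.\tag{4}$$
The perturbation in $x'$ is independent of $v$. Thus $|\langle v,x'\rangle|\ge\sqrt\sigma\,a'$ with probability at least $1-\sqrt\sigma$. Assume this too.

Condition on everything except $\theta$, the variables $\zeta_j$ of the active positions, and $\zeta'$. These remain uniform on a cube. Put $\lambda=-2a'^2\zeta'/\langle v,x'\rangle$, so that $|\lambda|\le2\sqrt\sigma$, and consider the map
$$\theta\mapsto\theta+\lambda v,\qquad \zeta_j\mapsto\zeta_j+\lambda\frac{\langle v,x_j\rangle}{a_{R_j}^2},\qquad \zeta'\mapsto-\zeta'.$$
It is a linear involution, so it preserves volume. It leaves every training instance and the test instance unchanged, and it flips the test label.

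By (4), the map moves each coordinate of $\theta$ and each $\zeta_j$ by at most $2\sqrt\sigma$. Let $\Omega$ be the set of points of the cube that stay in the cube and keep all their training labels. Then $\Omega$ is invariant under the map and has probability at least $1-4(p+N)\sqrt\sigma$. Any algorithm errs on half of $\Omega$, so its expected error is at least
$$\frac{\varepsilon}{24}\,(1-\sqrt\sigma)\big(1-4(p+N)\sqrt\sigma\big)\ge\frac\varepsilon{25}.$$
Some fixed $\theta$ attains this bound, and Lemma 13 applies to it. Finally, $Q\le5/\phi_{d-1}$, $I\le3n/d$ and $p\ge D/2$ give the stated form. ∎

## 6. Conclusion

Loss-wise mixing suffices for learning the usual parametric classes, including those for which (1) is vacuous. It is also quantitatively weaker than classical mixing. Under geometric $\beta$-mixing, blocking learns noiseless halfspaces at rate $\widetilde O(\tau D/n)$, while the loss-wise minimax rate is $\tau D^2/n$. Likewise, a persistent slack $\phi$ costs only $\phi$ in (1), but a slack of order $1/D$ keeps the minimax error for halfspaces constant at every sample size.

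Several ingredients are classical. Describing a hypothesis by a few examples is sample compression (Littlestone and Warmuth, 1986). Building a list and validating it on fresh data is the strategy of Hopkins et al. (2022), among others. Our elimination of coordinates follows cylindrical decomposition (Collins, 1975), and Appendix B uses perturbed level sets in the manner of Warren (1968). What the dependent setting adds is the need to fix each curve before the batch that cuts it.

Lemma 14 is the first-moment bound for increasing subsequences (Hammersley, 1972; Aldous and Diaconis, 1999). Lemma 13 is related to the instability of the Cramér–Wold theorem: very different distributions can nearly agree on all halfspaces (Zaitsev, 1994).

Three questions remain open here. We do not know whether the upper bounds hold under the one-sided assumption. Our learner enumerates a list of size exponential in $p$, and we do not know whether noiseless halfspaces can be learned in polynomial time. Finally, finite VC dimension is not sufficient and finite Littlestone dimension is not necessary, but we have no characterization of the learnable classes.

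## Appendix A. Omitted proofs

### A.1 Proof of Lemma 12

Attach to each $s\in\mathbb Z$ an independent copy of the run, and mark $s$ independently with probability $1/N$. If $(t-N,t]$ contains a mark, let $s$ be the last one and let $Z_t$ be element $t-s+1$ of its run. Otherwise let $Z_t$ be the first element of the run attached to $t$.

The process is stationary, and $Z_t$ is independent of $\mathcal F_{t-N}$. Condition on the marks and on all runs except the one supplying $Z_t$. If $Z_t$ is element $j$ of that run, then $\mathcal F_{t-e}$ reveals only its first $j-e$ elements. So the conditional risk is within $\psi_e$ of $r(w)$. Taking $e=N$ gives $|\mathcal L(w)-r(w)|\le\psi_N$, and the coefficients follow.

The sample lies in one run if $\{2,\dots,n\}$ has no mark and $\{1-n,\dots,1\}$ has at least one. This has probability at least $\frac12(1-e^{-1/2})>1/6$. ∎

### A.2 Proof of Proposition 1

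Let the run follow a shattered Littlestone tree of depth $N$, with independent fair labels. Every conditional risk equals $1/2$, so Lemma 12 applies with $\psi\equiv0$. When the sample lies in one run, some hypothesis has zero training error. For any other configuration of marks, a fixed hypothesis has expected gap zero. This proves the first claim.

For the second, use a tree of increasing thresholds in $(0,1)$, and replace each example by $(2,-1)$ independently with probability $1/4$. The conditional risk of a halfspace $h$ is $\frac38+\frac14\mathbf 1\{h(2)=+1\}$.

On a single run, some threshold fits all the tree examples and has training error $1/4+o(1)$ in probability. A halfspace with $h(2)=-1$ errs on all positive or on all negative tree examples. Its training error is at least $3/8-o(1)$. Every minimizer therefore has $h(2)=+1$. ∎

### A.3 Proof of Proposition 2

Take a $K$-ary tree of depth $N$. Let $\mathcal S$ be the set of pairs $S=(\beta,z)$, where $\beta$ is a root-to-leaf branch and $z$ is a node off it. Write $v\in S$ if $v\in\beta$ or $v=z$.

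For $\alpha\in\{\pm1\}^{\mathcal S}$, let $\alpha^v$ be its restriction to $\{S:v\notin S\}$, and let $\pi_\alpha(v)=\prod_{\beta\not\ni v}\alpha_{(\beta,v)}$. Define $h_\alpha(v,u,y)=+1$ exactly when $u=\alpha^v$ and $y=\pi_\alpha(v)$. The class is the disjoint union of these classes over $N$ and $K$, each hypothesis being $-1$ outside its own domain.

*VC dimension.* Suppose five instances are shattered. Some $h_\alpha$ is positive on all five, so their nodes are distinct. A hypothesis positive on exactly four differs from $\alpha$ at some $S$, which must contain those four nodes. So three nodes $v_1,v_2,v_3$, listed by increasing depth, lie on one branch.

Let $h_{\alpha'}$ be positive on the instances at $v_2$ and $v_3$. Every $(\beta,z)$ where $\alpha'$ and $\alpha$ differ contains both nodes. One of them lies on $\beta$, and hence $v_1\in\beta$. Thus $h_{\alpha'}$ is also positive on the instance at $v_1$, a contradiction.

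*Hardness.* Draw $\alpha$ uniformly. The run follows a random branch $\beta=(v_1,\dots,v_N)$ below the root, with fair labels $Y_j$ and instances $(v_j,\alpha^{v_j},Y_j\pi_\alpha(v_j))$. It is realized by $h_\alpha$.

Any other hypothesis predicts $-1$ unless $v_j$ lies in one fixed $S$, which has conditional probability at most $2/K$. So Lemma 12 applies with $\psi\equiv1/K$, and we take $K\ge2/\phi_N$.

The test node $z$ is off $\beta$ with probability at least $1/2$. Flipping both $\alpha_{(\beta,z)}$ and the test label then changes neither the run nor the test instance. The expected error is at least $\frac16\cdot\frac12\cdot\frac12$. ∎

### A.4 Proof of Lemma 5

Fix a hypothesis and a block, and condition on the past of the block. Write $L$ for the test error, $\Phi=\Phi(m)$, and $S$ for the sum of the binary losses in the block. Assumption 1 gives $\mathbb ES\ge m(L-\Phi)$. Conditioning on the earlier term of each product gives
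$$\mathbb ES^2\le\sum_{u=1}^m(L+\phi_u)\big(2m\Phi+2(m-u)L\big)\le m^2(L^2+4L\Phi+2\Phi^2).$$
Hence $\mathbb E(S/m-L)^2\le6L\Phi+2\Phi^2$. By Chebyshev's inequality, $|S/m-L|\le10\sqrt{L\Phi}+6\Phi$ except with probability $1/16$.

The median violates this bound only if at least half of the blocks do. That has probability at most $2^k16^{-k/2}=2^{-k}$.

Suppose all $M$ medians obey the bound. With $L_1=\mathcal L(\widehat w)$ and $L_0=\min_\Lambda\mathcal L$, we get
$$\big(\sqrt{L_1}-5\sqrt\Phi\big)^2\le\big(\sqrt{L_0}+5\sqrt\Phi\big)^2+12\Phi,$$
which implies the claim. ∎

### A.5 Proof of Lemma 13

Write a halfspace as $h(x,\xi)=\operatorname{sign}(\langle w,x\rangle-u\xi+b)$. Consider an active position of scale $a$, and condition on everything drawn before its variables $g$ and $\zeta$.

If $u=0$, the error probability is exactly $1/2$. Otherwise put
$$w'=\frac{w-u\theta}{|u|},\qquad b'=\frac b{|u|},\qquad A=\langle w',x\rangle+b',\qquad \rho=\max\{\|w'\|_\infty,|b'|\}.$$
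Averaging over $\zeta$, the error probability is
$$\tfrac12-\tfrac12\operatorname{sign}(u)\,\big(1-|A|/a^2\big)_+.$$
There are two regimes.

- If $\rho\le\sqrt\sigma\,a^2$, then $|A|\le2\rho$. The error probability is within $\sqrt\sigma$ of $\mathbf 1\{u<0\}$.
- If $\rho\ge a/\sqrt\sigma$, the error probability is within $\sqrt\sigma$ of $1/2$. Indeed, if $\rho=|b'|$, then $|A|\ge\rho/2\ge a^2$. Otherwise one coordinate of $g$ spreads $A$ uniformly over an interval of length $2a\rho$, so $\mathbb P(|A|<a^2)\le a/\rho\le\sqrt\sigma$.

Since $a_{R+1}/\sqrt\sigma\le\sqrt\sigma\,a_R^2$, there is a rank $R_h$, possibly infinite, such that the first regime holds for all $R<R_h$ and the second for all $R>R_h$. Ranks are ordered first by $\lceil HV_j\rceil$. So there are an interval $K_h$ of length at most $1/H$ and a step function $q_h$, neither depending on $j$, such that the error probability is within $\sqrt\sigma$ of $q_h(V_j)$ unless $V_j\in K_h$.

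From left to right, $q_h$ takes the values $1/2$, then $\mathbf 1\{u<0\}$, then the loss on the inactive example. Some of these pieces may be empty. Its total variation is at most $3/2$. Set $r(h)=\int_0^1q_h$ and $\kappa=\sqrt\sigma+1/H$.

At a delay $e\ge d$, the variable $V_j$ is uniform and independent of the positions up to $j-e$. We may therefore take $\psi_e=\kappa$.

At a delay $e<d$, condition also on all the $v_{i,b}$. The law of $V_j$ then has one atom of mass $1/Q$ in each of the $Q$ intervals, so its distribution function is within $1/Q$ of the uniform one. This changes the mean of $q_h$ by at most $3/(2Q)$ and the probability of $K_h$ by at most $2/Q$. We may take $\psi_e=\kappa+7/(2Q)$.

Lemma 12 now gives coefficient $2\kappa+7/(2Q)\le\phi_{d-1}\le\phi_e$ for $e<d$. It gives $2\kappa\le\phi_e$ for $d\le e<N$, and zero afterwards. ∎

## Appendix B. Rounding for polynomial parametrizations

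We prove Theorem 8. It suffices to build, from $2p$ batches of length $2m$, a list of size at most $(p+1)(8ms\Delta)^p$ that satisfies Proposition 4 with the essential infimum. The proof of Theorem 6 then applies with $m=\lfloor n/(8p)\rfloor$.

We use two facts from real algebraic geometry (Basu et al., 2006). The common zero set of polynomials of degree at most $\Delta$ in $\mathbb R^p$ has at most $(2\Delta)^p$ connected components. By Hardt's triviality theorem, a point in each component can be chosen semialgebraically in the coefficients.

### B.1 Limit hypotheses

For $j\le p$, let $\mathcal P_j$ consist of the nonzero polynomials attached to batch $j$ and their negatives, so that $|\mathcal P_j|\le4ms$. For $0\le j\le p$, $P_i\in\mathcal P_i$ and $\epsilon\in(0,1)^p$, consider
$$Y=\{w:P_1(w)=\epsilon_1,\dots,P_j(w)=\epsilon_j\}.$$
For each tuple $(P_1,\dots,P_j)$, take $(2\Delta)^p$ semialgebraic maps $\chi(\epsilon)$, depending only on $\epsilon_1,\dots,\epsilon_j$, whose values meet every component of $Y$. There are at most $(p+1)(8ms\Delta)^p$ maps in all.

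Put $f^\chi_p(\epsilon;z)=\ell(\chi(\epsilon),z)$, and obtain $f^\chi_{j-1}$ from $f^\chi_j$ by letting $\epsilon_j\downarrow0$. These limits exist because the functions are binary and semialgebraic. By bounded convergence, the function
$$G(\epsilon)=\mathbb E\min_\chi\mathcal L(\chi(\epsilon))$$
has iterated limit $\mathbb E\min_\chi\mu f_0^\chi$. We claim that, for Lebesgue almost every $w_0$,
$$\mathbb E\min_\chi\mu f^\chi_0\le\mathcal L(w_0)+8p\,\Phi(m).\tag{5}$$

By Fubini's theorem, for almost every $w_0$, almost surely no polynomial in $\bigcup_i\mathcal P_i$ vanishes at $w_0$. By the theorems of Sard and Fubini, for almost every $\epsilon$, almost surely each nonempty $Y$ is an analytic manifold of dimension $p-j$. Fix such $w_0$ and $\epsilon$, and start a walk at $w_0\in Y_0=\mathbb R^p$.

Given $w_j\in Y_j$, join it to a point $\chi(\epsilon)$ of its component by an analytic semialgebraic path in $Y_j$. Such a path is obtained by approximating a continuous path by a polynomial one with the same endpoints, and projecting to the nearest point of $Y_j$. Restricting to perturbations of the straight segment with rational coefficients makes the choice measurable. It depends only on the first $j$ batches and on $\epsilon_1,\dots,\epsilon_j$.

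Let $g(w)=\min_{P\in\mathcal P_{j+1}}|P(w)|$. There are three cases.

- If $g(w_j)\le\epsilon_{j+1}$, the walk *fails*.
- If $g>\epsilon_{j+1}$ along the whole path, the walk ends at $\chi(\epsilon)$.
- Otherwise, let $w_{j+1}$ be the first point where some $P\in\mathcal P_{j+1}$ equals $\epsilon_{j+1}$, and add this equation to obtain $Y_{j+1}$.

Since $Y_p$ is discrete, a walk that does not fail ends at some $\chi(\epsilon)$ within $p$ moves. During each move, all losses of batch $j+1$ stay constant. Lemma 3 gives
$$G(\epsilon)\le\mathcal L(w_0)+8p\,\Phi(m)+\sum_{j=0}^{p-1}\mathbb P(\text{the walk fails at }w_j).$$

It remains to remove the failure terms. Fix all the data, and suppose that no polynomial in $\bigcup_i\mathcal P_i$ vanishes at $w_j$. By analyticity, these polynomials have finitely many zeros along the path. As $\epsilon_{j+1}=g(w_{j+1})$, only finitely many values of $\epsilon_{j+1}$ make $w_{j+1}$ one of those zeros.

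By induction and Fubini's theorem, for almost every $(\epsilon_1,\dots,\epsilon_j)$ we almost surely have $g(w_j)>0$ whenever $w_j$ is reached. The $j$-th failure probability depends only on $\epsilon_1,\dots,\epsilon_{j+1}$, and it therefore tends to zero with $\epsilon_{j+1}$. Letting $\epsilon_p,\dots,\epsilon_1$ tend to zero in this order, outside null sets, proves (5).

### B.2 Returning to actual hypotheses

For each $\chi$, the learner chooses $\hat\epsilon_1,\dots,\hat\epsilon_p$ in turn. Using batch $p+j$, it takes $\hat\epsilon_j$ to be the largest number of the form $2^{-i}$, $i\ge1$, such that
$$f_j^\chi(\hat\epsilon_1,\dots,\hat\epsilon_{j-1},a;Z_t)=f^\chi_{j-1}(\hat\epsilon_1,\dots,\hat\epsilon_{j-1};Z_t)$$
for all $0<a\le\hat\epsilon_j$ and all $t$ in the batch. The list consists of the resulting hypotheses $\chi(\hat\epsilon)$.

The minimizer $\chi$ in (5) is determined by the first $p$ batches. For this $\chi$, each choice of $\hat\epsilon_j$ is a surviving point in the sense of Lemma 3, with $f_{j-1}^\chi\in\mathcal K$ as the base function. Each choice therefore adds at most $8\Phi(m)$ to the expected risk. Together with (5), this gives
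$$\mathbb E\min_\chi\mathcal L(\chi(\hat\epsilon))\le\mathcal L(w_0)+16p\,\Phi(m).$$
Taking the essential infimum over $w_0$ completes the proof. ∎
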